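\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Loss}{\operatorname{Loss}}

\begin{document}

\title{A Two-Thirds Law for the Worst-Case Tracking Loss of\\ Distributed CoMP Power Allocation\\ in Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how closely distributed power allocation for coordinated multipoint (CoMP) transmissions can follow a fading channel. We use the concave weighted sum rate model of Zhang et al., with bounded weights and bounded numbers of users per antenna and antennas per user. Information travels one hop per round, and each log channel gain moves by at most $\delta$ per round. We prove that the smallest time-averaged rate loss per user that can be guaranteed for all such channels and all network sizes is of order $\delta^{2/3}$. The lower bound holds on a hexagonal antenna lattice, even with unlimited messages and computation. The single-layer proximal algorithm of Zhang et al., followed by a moving average and a rescaling to the power budgets, attains this order when its proximal weight is of order $\delta^{1/3}$. With any fixed proximal weight, its worst-case loss is of the larger order $\delta^{1/2}$. If the network is planar and the users fade independently with known statistics, the optimal worst-case loss falls to $\delta^{4/5}$, up to a factor $\ln^{2/5}(1/\delta)$.
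\end{abstract}

\section{Introduction}\label{sec:intro}
In a distributed antenna system (DAS), several nearby antennas serve each user through coordinated multipoint (CoMP) transmission. Because the serving clusters overlap, the best power split at one antenna can depend on channels that are many cells away. Collecting all these channels at one place is slow, so the powers are usually computed by exchanges between neighbors. The channels keep changing while these exchanges take place.

Zhang, Sun, Chen, Zhou, Wang and Shroff \cite{Zhang2013} developed a single-layer proximal algorithm for this problem, called Algorithm A, from the multi-path routing algorithm of Lin and Shroff \cite{Lin2006}. They proved convergence on a static channel with step-sizes that do not involve the channel gains, although the sum rate is not strictly concave. In \cite[Remark 6]{Zhang2013} they argued informally that warm starting lets the algorithm follow slow fading. This leaves two questions: how much rate is lost while the algorithm follows the channel, and how much of this loss could a better distributed algorithm avoid?

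Tracking errors of particular algorithms over fading channels were bounded in \cite{Parandeh2008,Chen2011,ChenLau}. The CoMP problem is also a close relative of the linear Fisher market. Drifting Fisher markets were studied in \cite{Cheung2018}, by a method that needs geometric convergence in the static case and does not cover linear utilities. For problems without strong concavity, a standard approach is to compare with a fixed solution over a window of $T$ rounds, as in \cite{Besbes2015}. A static error of order $1/T$ and a drift of order $\delta T$ then balance at $\delta^{1/2}$. On the converse side, \cite{Madden2020} gives a tight tracking bound for first-order methods, and \cite{Lin2022} gives lower bounds for online algorithms with a limited communication radius. Both bounds concern strongly convex costs and are expressed through condition numbers. To our knowledge, the optimal order of the tracking loss for the CoMP problem has not been determined.

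This paper determines that order for networks of bounded degree, when each log channel gain moves by at most $\delta$ per round. The loss is measured per user and averaged over time. Our contributions are the following:
\begin{itemize}
\item[1)] We construct networks on the hexagonal lattice, with three antennas per user, in which every distributed policy has a worst-case loss of $\Omega(\delta^{2/3})$. The bound uses only the finite speed of information.
\item[2)] We prove that Algorithm A, with a proximal weight of order $\delta^{1/3}$ and an averaged and rescaled output, loses $O(\delta^{2/3})$. The constant does not depend on the network size, the topology, or the magnitudes of the gains.
\item[3)] We show that a fixed proximal weight, as used in the simulations of \cite{Zhang2013}, gives a worst-case loss of order $\delta^{1/2}$ with the best averaging window. This loss already occurs with two antennas and two users.
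\item[4)] For planar networks whose users fade independently with known statistics, we prove that the optimal worst-case loss lies between $\Omega(\delta^{4/5})$ and $O(\delta^{4/5}\ln^{2/5}(1/\delta))$.
\end{itemize}

Several of our tools are borrowed. The lower bound is an indistinguishability argument of the kind used for local algorithms since \cite{Linial1992}. Lemma \ref{lem:step} is a variant of the Lyapunov inequalities in \cite{Lin2006,Zhang2013,PDFP}. The prices in Lemma \ref{lem:price} are the sellers' revenues of Fisher market theory; see, e.g., \cite{Birnbaum2011}. Unbalanced primal and dual steps \cite{Chambolle2011} and restarts \cite{Applegate2023} are known ways to exploit curvature or sharpness in static problems. The result on independent fading uses Marton's transportation inequality \cite{Marton1986} and the graph decomposition of Klein, Plotkin and Rao \cite{KPR1993}.

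We write $[a]^+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. Rates are in nats. Unless stated otherwise, constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the degree bound $\Delta$ defined below.

Section \ref{sec:model} describes the model. Section \ref{sec:main} states the results and the key lemmas, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
The network has $K$ antennas and $N$ users. User $n$ is served by the antennas in $R(n)$, and antenna $k$ serves the users in $U(k)$. We assume $1\le|R(n)|\le\Delta$ and $1\le|U(k)|\le\Delta$, where $\Delta\ge3$. The \emph{antenna graph} $G$ joins two antennas if they serve a common user. We write $\dist(k,n)$ for the distance in $G$ from antenna $k$ to the set $R(n)$.

Each power is measured in units of its antenna's budget. An allocation $p=(p_{kn})\ge0$ is \emph{feasible} if
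\begin{equation}
(Ep)_k\triangleq\sum_{n\in U(k)}p_{kn}\le1\quad\text{for all }k,
\end{equation}
and \emph{full} if equality holds for all $k$. We call $(p_{kn})_{n\in U(k)}$ the $k$th \emph{row} of $p$.

Time is divided into rounds $t=0,1,\dots$. The normalized channel gains of user $n$ are $\gamma_n(t)=(\gamma_{kn}(t))_{k\in R(n)}>0$. As in \cite{Zhang2013}, the residual interference is replaced by a fixed upper bound, so that the weighted sum rate is
\begin{equation}\label{eq:f}
f_t(p)=\sum_{n=1}^Nw_n\ln\Big(1+\sum_{k\in R(n)}\gamma_{kn}(t)p_{kn}\Big),\qquad 0<w_n\le1.
\end{equation}
Let $f_t^*$ be its maximum over the feasible allocations. Every maximizer is full.

A channel is \emph{$\delta$-slow} if $|\ln\gamma_{kn}(t+1)-\ln\gamma_{kn}(t)|\le\delta$ for all $k,n,t$. The gains themselves may be arbitrarily large or small. For such a channel,
\begin{equation}\label{eq:drift}
|f_r(p)-f_t(p)|\le N\delta|r-t|\quad\text{for all }p\ge0.
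\end{equation}
A random channel has \emph{independent fading} if the processes $\gamma_1(\cdot),\dots,\gamma_N(\cdot)$ are mutually independent and have finite means. They need not be stationary or Markov.

\subsection{Problem Formulation}
In each round, neighboring antennas exchange one message. We place no other restriction on the algorithm.
\begin{Def}
A \emph{local policy} produces a feasible allocation $x(t)$ in every round. The $k$th row of $x(t)$ is a function of
\begin{equation}
\mathcal I_k(t)=\{\gamma_n(s):\ 0\le s\le t-\dist(k,n),\ 1\le n\le N\}
\end{equation}
and of a shared random seed that is independent of the channel.
\end{Def}
The policy may be designed with knowledge of the network and of $\delta$. For a random channel it may also use the law of the channel. Its \emph{tracking loss} is
\begin{equation}
\Loss=\limsup_{H\to\infty}\frac1{NH}\sum_{t=1}^H\E g_t,\qquad g_t\triangleq f_t^*-f_t(x(t)).
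\end{equation}
Let $\mathcal L(\delta,D)$ be the supremum, over networks whose antenna graph has diameter at most $D$, of the infimum over local policies of the worst loss over deterministic $\delta$-slow channels. We allow $D=\infty$. Our goal is to find the order of $\mathcal L(\delta,D)$.

\section{Tracking Limits of Distributed Power Allocation}\label{sec:main}
\subsection{A Lower Bound for All Local Policies}
Draw a regular hexagon of side $m$ along the edges of the hexagonal antenna lattice, and let $N=6m$. Starting from a corner, number the antennas on its boundary $0,1,\dots,N$, where antenna $N$ is antenna $0$. User $n$ is served by antennas $n-1$ and $n$, and by the antenna that completes their lattice triangle on the outside. These $N$ outer antennas are distinct. All weights equal $1$. We call this network the \emph{ring of side $m$}. It satisfies the degree bound with $\Delta=3$, and its antenna graph is planar with diameter at most $3m+2$.

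\begin{Theorem}\label{thm:lower}
Consider the ring of side $m\ge1$.
\begin{itemize}
\item[(a)] If $\delta m^3\le1/72$, then every local policy has $\Loss\ge\delta m/288$ on some deterministic $\delta$-slow channel.
\item[(b)] If $\delta m^{5/2}\le1/108$, then there is a $\delta$-slow channel with independent fading on which every local policy has $\Loss\ge\delta\sqrt m/432$.
\end{itemize}
\end{Theorem}
\begin{IEEEproof}See Appendix \ref{app:lower}.\end{IEEEproof}

With the largest admissible $m$, the two bounds are $\Omega(\delta^{2/3})$ and $\Omega(\delta^{4/5})$.

\emph{Remark 1:} In the construction, only the users on one side of the hexagon fade. Their gains decide whether the ring should shift its power clockwise or counterclockwise. An antenna on the opposite side learns the answer after it has become useless. The opposite sides are also $2m$ hops apart in the full lattice, so backhaul links across the hexagon do not help. If information crosses $v$ hops per round, for example because a base station controls several antennas, the same proof applies with $\delta/v$ in place of $\delta$ when $v$ divides $m$.

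\subsection{Tracking Analysis of Algorithm A}
Define the Lagrangian $L_t(p,\lambda)=f_t(p)-\langle\lambda,Ep-\mathbf 1\rangle$. We run the algorithm of \cite{Zhang2013} with a common proximal weight $c>0$, the auxiliary step-size $\beta=1$, and its dual step-sizes $\alpha_k=2c/(3|U(k)|)$. It performs one iteration per round on the current channel and is never restarted.

\medskip
\noindent\textbf{Algorithm A \cite{Zhang2013}.} Start from $y(0)\ge0$ and $\lambda(0)\ge0$. In round $t$, compute
\begin{align}
p(t)&=\arg\max_{p\ge0}\Big\{L_t(p,\lambda(t))-\frac c2\|p-y(t)\|^2\Big\},\label{eq:A1}\\
\lambda_k(t+1)&=\big[\lambda_k(t)+\alpha_k((Ep(t))_k-1)\big]^+,\label{eq:A2}\\
y(t+1)&=\arg\max_{p\ge0}\Big\{L_t(p,\lambda(t+1))-\frac c2\|p-y(t)\|^2\Big\}.\label{eq:A3}
\end{align}

The iterates need not be feasible, so we must specify what is transmitted. For $p\ge0$, let $\Pi(p)$ be the full allocation obtained by dividing each row by its sum; a zero row is replaced by the equal split. Given a window length $T$, the antennas transmit
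\begin{equation}\label{eq:output}
x(t)=\Pi\Big(\frac1T\sum_{r=t-T}^{t-1}p(r)\Big)
\end{equation}
for $t\ge T$, and the equal split before that. Problems \eqref{eq:A1} and \eqref{eq:A3} separate over the users. Since $\mathcal I_j(t-1)\subseteq\mathcal I_k(t)$ for adjacent $j$ and $k$, induction shows that $\mathcal I_k(t)$ determines $\lambda_k(t+1)$ and the entries of $y(t)$ and $p(t)$ of all users in $U(k)$. Hence \eqref{eq:output} is a local policy.

\begin{Theorem}\label{thm:upper}
Let $c>0$ and $T\ge84\Delta(3+\Delta/c)$. For every network with degree bound $\Delta$, every deterministic $\delta$-slow channel and every initial state, Algorithm A with the output \eqref{eq:output} satisfies
\begin{equation}\label{eq:upper}
\Loss\le10\,\delta T+\frac{6\Delta c}{T}.
\end{equation}
In particular, for $\delta\le1$, the choice $c=\Delta\delta^{1/3}$ and $T=\lceil336\Delta\delta^{-1/3}\rceil$ gives $\Loss\le3400\Delta\delta^{2/3}$.
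\end{Theorem}

The proof rests on two lemmas. The first concerns a single channel state, so we drop the index $t$. Let $q(\lambda)=\sup_{p\ge0}L(p,\lambda)$ be the dual function. For a full allocation $x$, define the prices
\begin{equation}
\mu_k(x)=\sum_{n\in U(k)}x_{kn}\frac{\partial f(x)}{\partial x_{kn}}=\sum_{n\in U(k)}\frac{w_n\gamma_{kn}x_{kn}}{1+\sum_{j\in R(n)}\gamma_{jn}x_{jn}}\in[0,\Delta].
\end{equation}
If $x^*$ is optimal, the Karush--Kuhn--Tucker conditions show that $\lambda^*=\mu(x^*)$ is the optimal multiplier, so $q(\lambda^*)=f^*$.

\begin{lemma}\label{lem:price}
Let $x$ be full. For $s\in[-\frac12,\frac12]^K$, let $x^s_{kn}=(1+s_k)x_{kn}$. Then
\begin{align}
L(x^s,\lambda)&\ge f(x)+\langle\mu(x)-\lambda,s\rangle-\Delta\|s\|^2&&\text{for all }\lambda\ge0,\label{eq:P1}\\
\|\mu(x)-\lambda\|^2&\le4\Delta\,(q(\lambda)-f(x))&&\text{for all }\lambda\in[0,\Delta]^K,\label{eq:P2}\\
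L(p,\mu(x))&\le f(x)&&\text{for all }p\ge0\text{ with }\Pi(p)=x.\label{eq:P3}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:step}
Let $V_t(u,\nu)=\frac c2\|y(t)-u\|^2+\sum_k(\lambda_k(t)-\nu_k)^2/(2\alpha_k)$ and $d_t=\frac c4\|p(t)-y(t)\|^2$. For all $u,u',\nu\ge0$,
\begin{equation}\label{eq:step}
L_t(u',\lambda(t+1))-3c\|u'-u\|^2-L_t(p(t),\nu)+d_t\le V_t(u,\nu)-V_{t+1}(u,\nu).
\end{equation}
\end{lemma}
\begin{IEEEproof}Both lemmas are proved in Appendix \ref{app:lemmas}.\end{IEEEproof}

Theorem \ref{thm:upper} is derived from them in Appendix \ref{app:upper}. Together with Theorem \ref{thm:lower}, it gives our main result.

\begin{Cor}\label{cor:main}
For fixed $\Delta\ge3$, all $0<\delta\le1/72$ and all $5\le D\le\infty$,
\begin{equation}
\mathcal L(\delta,D)=\Theta\big(\min\{\delta D,\ \delta^{2/3}\}\big).
\end{equation}
\end{Cor}
\begin{IEEEproof}
For the lower bound, apply Theorem \ref{thm:lower}(a) with $m=\lfloor\min\{(D-2)/3,(72\delta)^{-1/3}\}\rfloor$. Theorem \ref{thm:upper} gives the upper bound $O(\delta^{2/3})$. If $D$ is finite, every antenna knows all gains of round $t-D$. The antennas can then transmit an agreed maximizer of $f_{t-D}$, which loses at most $2\delta D$ by \eqref{eq:drift}.
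\end{IEEEproof}

\emph{Remark 2:} The sum rate is flat in many directions, but by \eqref{eq:P2} the dual function grows quadratically on $[0,\Delta]^K$, with a constant that does not involve the gains. This growth absorbs the dual part of $V_t$ once $T$ is of order $1/c$. Only the primal part remains in \eqref{eq:upper}, and it contributes $c/T$, which is then of order $1/T^2$.

The next theorem shows that the proximal weight has to shrink with $\delta$.

\begin{Theorem}\label{thm:fixed}
Let $\delta\le\min\{c,1/c\}$. Consider two antennas that both serve two users of weight $1$. There are a $\delta$-slow channel and an initial state, optimal for the channel of round $0$, such that Algorithm A with the output \eqref{eq:output} has $\Loss\ge\sqrt{c\delta}/40$ for every $T\ge1$.
\end{Theorem}
\begin{IEEEproof}See Appendix \ref{app:fixed}.\end{IEEEproof}

\emph{Remark 3:} For fixed $c$ and small $\delta$, the window $T=\lceil\sqrt{c/\delta}\,\rceil$ is admissible in Theorem \ref{thm:upper}. Hence, with the best window, the worst loss over networks, channels and initial states is $\Theta(\sqrt{c\delta})$. Retuning $c$ raises the exponent of $\delta$ from $1/2$ to $2/3$. By Theorem \ref{thm:lower}, no change to the algorithm raises it further, uniformly in the network size.

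\subsection{Independent Fading}
In the proof of Theorem \ref{thm:lower}(a), many users fade together. If they fade independently, their effects partly cancel, and we obtain only the weaker bound (b). On planar networks, its exponent is also the right one. These networks include all those in which each user is served from one triangle of the hexagonal lattice.

\begin{Theorem}\label{thm:indep}
Let the antenna graph be planar, with degree bound $\Delta$ as in Section \ref{sec:model}, and let $\delta\le1/2$. For every $\delta$-slow channel with independent fading, there is a local policy, depending on the law of the channel, with
\begin{equation}
\Loss=O\big(\delta^{4/5}\ln^{2/5}(1/\delta)\big).
\end{equation}
\end{Theorem}

The proof starts from an allocation that uses the current gains within $\tau$ hops. It then replaces the rows on finer and finer separators of $G$ by quantities that are known in time. The two steps are provided by the following lemmas.

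\begin{lemma}\label{lem:static}
For every network with degree bound $\Delta$ and every $\tau\ge1$, there is a map from channel states $\gamma$ to feasible allocations $x$ such that $f^*-f(x)=O(N/\tau^2)$, and row $k$ depends only on the $\gamma_n$ with $\dist(k,n)\le\tau$.
\end{lemma}

\begin{lemma}\label{lem:freeze}
Let $\xi$, $X$ and $Y$ be jointly distributed. Suppose that $\xi$ has $n$ independent, finitely valued coordinates, that $X$ lies in a compact convex set $C\subset\mathbb R^d$, and that $Y$ takes at most $J$ values. Let $F(x,\xi)$ be continuous and concave in $x\in C$, and let it change by at most $\sigma$ when one coordinate of $\xi$ changes. Then there is a $C$-valued function $\hat x(\xi)$ such that
\begin{equation}
\E F(\hat x(\xi),\xi)\ge\E F(X,\xi)-\sigma\sqrt{\tfrac12n\ln J},
\end{equation}
and $\hat x_i(\xi)=\E X_i$ for every coordinate $i$ for which $X_i$ is a function of $Y$.
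\end{lemma}
\begin{IEEEproof}Both lemmas are proved in Appendix \ref{app:lemmas2}.\end{IEEEproof}

Theorem \ref{thm:indep} is proved in Appendix \ref{app:indep}.

\emph{Remark 4:} The dependence on the law cannot be removed from Theorem \ref{thm:indep}. A deterministic channel has independent fading, so Theorem \ref{thm:lower}(a) applies to any policy that is fixed before the law. We also make no claim that the policy of Theorem \ref{thm:indep} is computationally efficient.

\emph{Remark 5:} All our bounds concern the worst case, and the constants have not been optimized. The hard channels keep competing links nearly tied. A particular fading law, such as Rayleigh fading, may allow a smaller loss.

\section{Conclusions}\label{sec:conclusion}
We have determined how far the tracking ability of the CoMP power allocation algorithm of \cite{Zhang2013} can be improved on bounded-degree networks. With an averaged and rescaled output, its worst-case loss per user is of order $\delta^{1/2}$ for a fixed proximal weight, and of order $\delta^{2/3}$ for a weight of order $\delta^{1/3}$. No policy whose information travels one hop per round has a better order uniformly in the network size. For planar networks with known independent fading statistics, the optimal exponent is $4/5$. In that setting, a factor $\ln^{2/5}(1/\delta)$ remains between our bounds, and the non-planar case is open.

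\appendices
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let the gain from ring antenna $n$ to user $n$ be $e^{\eta_n(t)}$, for $1\le n\le N$, and let all other gains be $1$.

\emph{A bound for one round.} Fix $t$. Let $W_n=\eta_1+\dots+\eta_n$, with $W_0=0$, and suppose that $|W_n|\le1$ for all $n$. For a feasible allocation $x$, let $a_n\in[0,1]$ be the power that ring antenna $n$ gives to user $n$, and put $a_0=a_N$. The rate of user $n$ is at most $\ln\Gamma_n$, where
\[
\Gamma_n=3-a_{n-1}+e^{\eta_n}a_n .
\]
Applying $\ln z\le z-1$ with $z=e^{W_{n-1}}\Gamma_n/3$ gives
\[
\ln\frac{\Gamma_n}3\le\big(e^{W_{n-1}}-1-W_{n-1}\big)+\frac{e^{W_n}a_n-e^{W_{n-1}}a_{n-1}}3 .
\]
The last terms telescope to $(e^{W_N}-1)a_0/3$. Since $e^W-1-W\le W^2$ for $|W|\le1$, we get
\[
f_t(x)\le N\ln3+\frac{W_Na_0}3+\sum_{n=1}^NW_n^2 .
\]
The full allocation with all $a_n=0$ has sum rate $N\ln3$. The full allocation with all $a_n=1$ has sum rate $\sum_n\ln(2+e^{\eta_n})\ge N\ln3+W_N/3$, by the arithmetic-geometric mean inequality. Therefore
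\begin{equation}\label{eq:oneround}
g_t\ge\frac{[W_N]^+-W_Na_0}3-\sum_{n=1}^NW_n^2 .
\end{equation}

\emph{The channel.} Let $\epsilon_0,\epsilon_1,\dots$ be independent uniform signs. For $t=(j+\theta)m$, with $j$ an integer and $0\le\theta<1$, define
\[
\xi(t)=(1-\theta)\epsilon_j+\theta\epsilon_{j+1}.
\]
Then $|\xi(t)|\le1$, $|\xi(t+1)-\xi(t)|\le2/m$, and $\E|\xi(t)|\ge\E\xi(t)^2\ge1/2$. The values of $\xi$ up to round $t-2m$ involve only signs of index at most $j-1$, so they are independent of $\xi(t)$.

Put $\sigma=\delta m/2$. Let $\eta_n(t)=\sigma\xi_n(t)$ for $2m<n\le3m$, and $\eta_n(t)=0$ otherwise. In part (a), all the $\xi_n$ equal one copy of $\xi$. In part (b), they are independent copies. Both channels are $\delta$-slow, and $|W_n|\le\delta m^2/2\le1$.

Every fading user is at distance at least $2m$ from antenna $0$. Under a local policy, $a_0$ is therefore independent of $W_N$. As $W_N$ is symmetric, \eqref{eq:oneround} gives
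\begin{equation}\label{eq:expected}
\E g_t\ge\frac{\E|W_N|}6-6m\max_n\E W_n^2\quad\text{for every }t.
\end{equation}

\emph{Part (a).} Here $\E|W_N|\ge m\sigma/2$ and $W_n^2\le m^2\sigma^2$. Hence
\[
\E g_t\ge\frac{\delta m^2}{24}(1-36\delta m^3)\ge\frac{\delta m^2}{48}=\frac{N\delta m}{288}.
\]
The variables $g_t$ are uniformly bounded. By the reverse Fatou lemma, the loss on a channel realization, averaged over the realizations, is at least $\delta m/288$. Some realization attains this bound.

\emph{Part (b).} Here $\E W_n^2\le m\sigma^2$ and $\E W_N^2\ge m\sigma^2/2$. Since $W_N$ is a weighted sum of independent signs, $\E W_N^4\le3(\E W_N^2)^2$. H\"older's inequality then gives $\E|W_N|\ge(\E W_N^2/3)^{1/2}\ge\sigma\sqrt m/3$. By \eqref{eq:expected},
\[
\E g_t\ge\frac{\delta m^{3/2}}{36}(1-54\delta m^{5/2})\ge\frac{\delta m^{3/2}}{72}=\frac{N\delta\sqrt m}{432}.
\]

\section{Proofs of Lemmas \ref{lem:price} and \ref{lem:step}}\label{app:lemmas}
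\emph{Lemma \ref{lem:price}.} Let $\theta_{kn}=\gamma_{kn}x_{kn}/(1+\sum_j\gamma_{jn}x_{jn})$, so that $\sum_k\theta_{kn}\le1$. By concavity of the logarithm,
\[
f(x^s)-f(x)=\sum_nw_n\ln\Big(1+\sum_k\theta_{kn}s_k\Big)\ge\sum_k\mu_k(x)\ln(1+s_k).
\]
Now \eqref{eq:P1} follows from $\ln(1+s_k)\ge s_k-s_k^2$, $\mu_k(x)\le\Delta$ and $Ex^s-\mathbf 1=s$. For \eqref{eq:P2}, take $s=(\mu(x)-\lambda)/(2\Delta)$ and use $q(\lambda)\ge L(x^s,\lambda)$. If $\Pi(p)=x$, then $p_{kn}=(Ep)_kx_{kn}$. Concavity gives
\[
f(p)\le f(x)+\langle\nabla f(x),p-x\rangle=f(x)+\langle\mu(x),Ep-\mathbf 1\rangle,
\]
which is \eqref{eq:P3}.

\emph{Lemma \ref{lem:step}.} Write $L,p,y,\lambda$ for the quantities of round $t$, and let $z=y(t+1)$ and $\lambda^+=\lambda(t+1)$. The objectives in \eqref{eq:A3} and \eqref{eq:A1} are $c$-strongly concave, so
\begin{align*}
L(u',\lambda^+)-\tfrac c2\|u'-y\|^2&\le L(z,\lambda^+)-\tfrac c2\|z-y\|^2-\tfrac c2\|u'-z\|^2,\\
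L(z,\lambda)-\tfrac c2\|z-y\|^2&\le L(p,\lambda)-\tfrac c2\|p-y\|^2-\tfrac c2\|z-p\|^2 .
\end{align*}
The projection in \eqref{eq:A2} gives
\[
L(p,\lambda^+)-L(p,\nu)\le\sum_k\frac{(\lambda_k-\nu_k)^2-(\lambda_k^+-\nu_k)^2-(\lambda_k^+-\lambda_k)^2}{2\alpha_k}.
\]
Since $\alpha_k|U(k)|=2c/3$, we also have
\[
L(z,\lambda^+)-L(z,\lambda)+L(p,\lambda)-L(p,\lambda^+)=\langle\lambda^+-\lambda,E(p-z)\rangle\le\sum_k\frac{(\lambda_k^+-\lambda_k)^2}{2\alpha_k}+\frac c3\|p-z\|^2 .
\]
Adding the four inequalities yields
\[
L(u',\lambda^+)-L(p,\nu)\le V_t(u',\nu)-V_{t+1}(u',\nu)-\tfrac c2\|p-y\|^2-\tfrac c6\|p-z\|^2 .
\]
Finally, $V_t(u',\nu)-V_{t+1}(u',\nu)$ exceeds $V_t(u,\nu)-V_{t+1}(u,\nu)$ by
\[
c\langle z-y,u'-u\rangle\le\tfrac c4\|p-y\|^2+\tfrac c6\|z-p\|^2+\tfrac{5c}2\|u'-u\|^2 .
\]
This proves \eqref{eq:step}.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Put $M=\Delta+3c$, $\alpha=2c/(3\Delta)$ and $\varepsilon=N\delta T$. Then $\alpha\le\alpha_k$ for all $k$, and the hypothesis on $T$ says that $\alpha T\ge56M$. We have no a priori bound on $\lambda(t)$, so we measure its error with the Huber function
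\[
h(a)=\max_{\|v\|_\infty\le M}\big\{\langle a,v\rangle-\tfrac12\|v\|^2\big\}.
\]
It is even and nonnegative, and
\begin{equation}\label{eq:huber}
\sum_k|a_kv_k|\le h(a)+\tfrac12\|v\|^2\ \text{ if }\|v\|_\infty\le M,\qquad h(a+b)\le2h(a)+\|b\|^2 .
\end{equation}
The second inequality follows by adding $\langle a,v\rangle-\frac14\|v\|^2\le2h(a)$ and $\langle b,v\rangle-\frac14\|v\|^2\le\|b\|^2$.

Let $x_t^*$ be optimal in round $t$. Using the gains of round $t$, define $\lambda_t^*=\mu(x_t^*)$ and $\nu_t=\mu(x(t))$. Let $e_t=h(\lambda(t)-\lambda_t^*)$. If $|r-t|\le T$, then \eqref{eq:drift} gives $q_t(\lambda_r^*)\le f_r^*+\varepsilon\le f_t^*+2\varepsilon$. Hence, by \eqref{eq:P2},
\begin{equation}\label{eq:close}
\|\lambda_r^*-\lambda_t^*\|^2\le8\Delta\varepsilon,\qquad\|\nu_t-\lambda_t^*\|^2\le4\Delta g_t .
\end{equation}

\emph{Step 1: One window.} Fix $t\ge2T$, put $t'=t-T$, and let $t'\le r<t$. Let $v$ attain the maximum in $h(\lambda_t^*-\lambda(r+1))$, and let $s=v/(2M)$. We apply Lemma \ref{lem:step} in round $r$ with $u=x_t^*$, $u'=(x_t^*)^s$ and $\nu=\nu_t$. Since $\|u'-u\|\le\|s\|$, \eqref{eq:P1} gives
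\[
L_t(u',\lambda(r+1))-3c\|u'-u\|^2\ge f_t^*+\frac{h(\lambda_t^*-\lambda(r+1))}{2M}\ge f_t^*+\frac{e_{r+1}}{4M}-2\varepsilon ,
\]
where the last step uses \eqref{eq:huber} and \eqref{eq:close}. Replacing $L_r$ by $L_t$ in the two places where it occurs in \eqref{eq:step} costs at most $2\varepsilon$. By concavity and \eqref{eq:P3}, the average of $L_t(p(r),\nu_t)$ over the window is at most $f_t(x(t))$. We average over $r$ and drop every $d_r$ except $d_{t'}$, to obtain
\begin{equation}\label{eq:window}
g_t+\frac1{4MT}\sum_{r=t'+1}^te_r+\frac{d_{t'}}T\le4\varepsilon+\frac{V_{t'}(x_t^*,\nu_t)-\Psi_t}T,\qquad\Psi_t\triangleq V_t(x_t^*,\nu_t)\ge0.
\end{equation}

\emph{Step 2: Changing the comparison point.} We bound $V_{t'}(x_t^*,\nu_t)-\Psi_{t'}$. Since $\|\nu_t-\nu_{t'}\|_\infty\le\Delta\le M$, \eqref{eq:huber} and \eqref{eq:close} show that its dual part is at most
\begin{equation}\label{eq:dualswitch}
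\frac{h(\lambda(t')-\nu_{t'})+\|\nu_t-\nu_{t'}\|^2}\alpha\le\frac{2e_{t'}+12\Delta g_t+16\Delta g_{t'}+24\Delta\varepsilon}\alpha .
\end{equation}
Here we split $\nu_t-\nu_{t'}$ into three terms through $\lambda_t^*$ and $\lambda_{t'}^*$.

Let $\Lambda_r=\sum_k\lambda_k(r)/\alpha_k$. By \eqref{eq:A2}, $\|p(r)\|_1\le K+\Lambda_{r+1}-\Lambda_r$. A feasible allocation has entries in $[0,1]$ and squared norm at most $K$, and $y(t')\ge0$. The primal part is therefore at most
\begin{equation}\label{eq:primalswitch}
c\langle y(t'),x_{t'}^*\rangle+\tfrac12cK\le c\|p(t')\|_1+d_{t'}+\tfrac32cK\le d_{t'}+3cK+c(\Lambda_{t'+1}-\Lambda_{t'}).
\end{equation}
Substituting \eqref{eq:dualswitch} and \eqref{eq:primalswitch} into \eqref{eq:window}, and using $\alpha T\ge56M\ge56\Delta$, we get
\begin{equation}\label{eq:recursion}
\frac{11g_t-4g_{t'}}{14}+\frac1{4MT}\sum_{r=t'+1}^te_r-\frac{e_{t'}}{28M}\le5\varepsilon+\frac{3cK}T+\frac{\Psi_{t'}-\Psi_t+c(\Lambda_{t'+1}-\Lambda_{t'})}T .
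\end{equation}

\emph{Step 3: Summation.} We sum \eqref{eq:recursion} over $2T\le t\le H$. In this step, ``constant'' means independent of $H$. The $g$ terms add up to at least $\frac12\sum_{t=2T}^Hg_t$ minus a constant. Each $e_r$ with $2T\le r\le H-T$ lies in $T$ windows and so has a positive total coefficient. No $e_r$ with $r>H-T$ is subtracted. Hence the $e$ terms are bounded below by a constant.

The last fraction telescopes to at most a constant plus $(c\Lambda_{H-T+1}-\Psi_{H-T+1})/T$. This is also bounded above, because $c\lambda-\frac12(\lambda-\nu)^2\le c\Delta+c^2/2$ for all real $\lambda$ and all $\nu\le\Delta$. Dividing by $NH$ and letting $H\to\infty$ gives
\[
\Loss\le10\delta T+\frac{6cK}{NT}.
\]
Since $K\le\Delta N$, this proves \eqref{eq:upper}. The last claim of the theorem follows by substitution.

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
We prescribe the iterates and solve for the channel. Let $\omega=\sqrt{\delta/(2c)}$, so that $\omega\le1$ and $c\omega\le1$. Define
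\[
\phi_t=\tfrac12\cos\big(\omega(t-\tfrac12)\big),\qquad v_t=c(\phi_{t+1}-\phi_t)=-c\sin(\omega/2)\sin(\omega t),
\]
and choose the gains
\[
\gamma_{11}(t)=\gamma_{22}(t)=\frac{1+v_t}{1-v_t\phi_{t+1}},\qquad\gamma_{12}(t)=\gamma_{21}(t)=\frac{1-v_t}{1-v_t\phi_{t+1}} .
\]
We have $|v_t|\le c\omega/2\le1/2$ and $|\phi_t|\le1/2$. Both $v_t$ and $v_t\phi_{t+1}$ change by at most $c\omega^2/2$ per round. Each log gain thus changes by at most $(2+\frac43)c\omega^2/2\le\delta$.

We claim that Algorithm A follows the trajectory
\[
y_{11}(t)=y_{22}(t)=\frac{1+\phi_t}2,\quad y_{12}(t)=y_{21}(t)=\frac{1-\phi_t}2,\quad\lambda_1(t)=\lambda_2(t)=\frac12,\quad p(t)=y(t+1).
\]
At the point $y(t+1)$, the argument of each logarithm in $f_t$ equals $2/(1-v_t\phi_{t+1})$. The partial derivatives of $f_t$ there are
\[
\frac{1\pm v_t}2=\frac12+c\big(y_{kn}(t+1)-y_{kn}(t)\big),
\]
with the plus sign for $k=n$. This is the optimality condition for \eqref{eq:A1}. The point is full, so \eqref{eq:A2} leaves $\lambda$ unchanged and \eqref{eq:A3} returns the same point. The claim follows by induction. Since $v_0=0$, the initial state is an optimal primal-dual pair for round $0$.

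For $t\ge T$, the output $x(t)$ is a convex combination of these symmetric full allocations. Each user therefore receives total power $1$, of which at least $1/4$ comes over its weaker link. It is feasible to give both users power $1$ over their stronger links. Writing $\gamma_+\ge\gamma_-$ for the two gains, we get
\[
\frac{g_t}2\ge\frac{\gamma_+-\gamma_-}{4(1+\gamma_+)}=\frac{|v_t|}{2(2+|v_t|-v_t\phi_{t+1})}\ge\frac{|v_t|}6 .
\]
Now $|\sin(\omega t)|\ge\sin^2(\omega t)$, and the latter has time average $1/2$. Hence $\Loss\ge c\sin(\omega/2)/12\ge\sqrt{c\delta}/40$.

\section{Proofs of Lemmas \ref{lem:static} and \ref{lem:freeze}}\label{app:lemmas2}
\emph{Lemma \ref{lem:static}.} Let $x^{(0)}$ be the equal split. For $j=1,2,\dots$, run Algorithm A on the static channel with $c=2^{-j}$ for $T_j=54\Delta^22^j$ iterations, starting from $y=x^{(j-1)}$ and $\lambda=\mu(x^{(j-1)})$. Let $x^{(j)}$ be the image under $\Pi$ of the average of the iterates $p$, and let $\epsilon_j=f^*-f(x^{(j)})$. Since $x^{(0)}\ge x^*/\Delta$, we have $\epsilon_0\le N\ln\Delta$.

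Sum \eqref{eq:step} over the $j$th run with $u=u'=x^*$ and $\nu=\mu(x^{(j)})$. We have $L(x^*,\lambda)=f^*$, $\|x^{(j-1)}-x^*\|^2\le2K$ and $\alpha_kT_j\ge36\Delta$. Concavity, \eqref{eq:P3} and \eqref{eq:P2} give
\[
\epsilon_j\le\frac{cK}{T_j}+\frac{\|\mu(x^{(j-1)})-\mu(x^{(j)})\|^2}{72\Delta}\le\frac{K4^{-j}}{54\Delta^2}+\frac{\epsilon_{j-1}+\epsilon_j}9 .
\]
Thus $\epsilon_j\le\epsilon_{j-1}/8+N4^{-j}$, and so $\epsilon_j\le(2+\ln\Delta)N4^{-j}$. Each iteration and each initialization enlarges the range of dependence by at most one hop. Row $k$ of $x^{(j)}$ therefore depends only on users within distance $\sum_{i\le j}(T_i+1)\le110\Delta^22^j$. Take the largest $j\ge1$ with $110\Delta^22^j\le\tau$, or $j=0$ if there is none.

\emph{Lemma \ref{lem:freeze}.} Marton's inequality \cite{Marton1986} states the following. If $P$ is a product distribution on $n$ finite alphabets and $P'$ is any distribution on the same space, then they have a coupling $(\xi,\xi')$ with
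\[
\E\,d_H(\xi,\xi')\le\sqrt{\tfrac12n\operatorname{KL}(P'\|P)},
\]
where $d_H$ is the Hamming distance and $\operatorname{KL}$ is the relative entropy.

Let $P$ be the law of $\xi$, and $P_y$ its law given $Y=y$. Draw $Y'$ with the law of $Y$, independently of $\xi$. Given $\xi$ and $Y'=y$, draw $\xi'$ from Marton's coupling of $P$ and $P_y$. Then draw $X'$ from the conditional law of $X$ given $(\xi,Y)=(\xi',Y')$. The triple $(\xi',X',Y')$ has the law of $(\xi,X,Y)$. The average of $\operatorname{KL}(P_y\|P)$ over $y$ is the mutual information of $\xi$ and $Y$, which is at most $\ln J$. Hence $\E\,d_H(\xi,\xi')\le(\frac12n\ln J)^{1/2}$.

Define $\hat x(\xi)=\E[X'\mid\xi]\in C$. By Jensen's inequality,
\[
\E F(\hat x(\xi),\xi)\ge\E F(X',\xi)\ge\E F(X',\xi')-\sigma\,\E\,d_H(\xi,\xi'),
\]
which gives the bound. If $X_i$ is a function of $Y$, then $X_i'$ is a function of $Y'$ and is independent of $\xi$. So $\hat x_i(\xi)=\E X_i$.

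\section{Proof of Theorem \ref{thm:indep}}\label{app:indep}
First round every log gain down to a multiple of $\delta$. The rounded channel is still $\delta$-slow with independent fading, and $g_t$ changes by at most $2N\delta$. We work with the rounded channel, so all conditioning below is on countably valued data. Let $\tau=2^b$ with an integer $b\ge1$. We construct $x(t)$ separately for each $t\ge6\tau$.

\emph{Step 1: Separators and blocks.} By the theorem of Klein, Plotkin and Rao \cite{KPR1993}, for every $\rho\ge1$ a planar graph on $K$ vertices has a set of $O(K/\rho)$ edges with the following property: after their removal, any two vertices in one component are within distance $\rho$ in the original graph. Let $Z_\ell$ contain one endpoint of each such edge for $\rho=2^\ell$, $1\le\ell\le b$, and let $Z_0$ be the set of all antennas. Put $S_\ell=Z_\ell\cup\dots\cup Z_b$ and $S_{b+1}=\emptyset$. Then $|S_\ell|=O(K2^{-\ell})$.

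For $\ell\le b$, link two users if they share an antenna outside $S_\ell$, and call the connected classes of users \emph{$\ell$-blocks}. For a block $B$, let $R(B)=\bigcup_{n\in B}R(n)$. Either $B$ is a single user, or every user of $B$ has an antenna in one common component of $G-S_\ell$. So any two antennas of $R(B)$ are within distance $2^\ell+2\le3\cdot2^\ell$. The data known to all of them is
\[
\mathcal H(B)=\bigcap_{k\in R(B)}\mathcal I_k(t).
\]
We also regard the set of all users as the only $(b+1)$-block, with data $\mathcal H=\{\gamma_n(s):s\le t-4\tau,\ 1\le n\le N\}$.

Each $\ell$-block lies in a unique $(\ell+1)$-block $B$, its parent. The data $\mathcal H(B)$ consists of an initial segment of each user's process, and it contains $\gamma_n(t-6\cdot2^\ell)$ for $n\in B$. Given $\mathcal H(B)$, the vectors $\gamma_n(t)$ with $n\in B$ are therefore independent and finitely valued. Each of their log gains lies in an interval of length $\sigma_\ell=12\cdot2^\ell\delta$.

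\emph{Step 2: Fixing one level of separators.} We construct random feasible allocations $X^{b+1},X^b,\dots,X^0$ such that, for $\ell\le b$,
\begin{equation}\label{eq:invariant}
\text{for every $\ell$-block $B$, the rows of $X^\ell$ in $R(B)\cap S_\ell$ are functions of $\mathcal H(B)$.}
\end{equation}
Let $X^{b+1}$ be the allocation of Lemma \ref{lem:static} for the state $\gamma(t)$.

Suppose that $X^{\ell+1}$ is given, and put $Q=\tau^2$. In the rows $k\in S_\ell\setminus S_{\ell+1}$, replace each entry $x_{kn}$ by $\lceil Qx_{kn}\rceil/(Q+\Delta)$. Call the result $X$. It is feasible, and each affected user loses at most $\ln(1+\Delta/Q)\le\Delta/Q$.

Now take an $\ell$-block $B'$ with parent $B$, and condition on $\mathcal H(B)$. Apply Lemma \ref{lem:freeze} to the rows of $X$ in $R(B')$, with the following choices:
\begin{itemize}
\item $\xi=(\gamma_n(t))_{n\in B'}$, and $C$ is the set of feasible values of these rows;
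\item $F$ is the weighted sum rate of the users in $B'$, and $\sigma=\sigma_\ell$;
\item $Y$ consists of the rounded rows in $R(B')$.
\end{itemize}
With $\kappa(B')=|R(B')\cap S_\ell|$, we have $\ln J\le\Delta\kappa(B')\ln(Q+1)$. The lemma returns new rows on $R(B')$.

These rows are consistent across blocks. An antenna outside $S_\ell$ belongs to $R(B')$ for only one $B'$. A row in $S_{\ell+1}$ is constant given $\mathcal H(B)$, by \eqref{eq:invariant} at level $\ell+1$, and is unchanged. For $k\in S_\ell\setminus S_{\ell+1}$, all users of $k$ lie in the same parent $B$, so every block assigns to it the same row $\E[X_k\mid\mathcal H(B)]$. The new rows thus form a feasible allocation $X^\ell$.

If $\ell<b$, then \eqref{eq:invariant} holds because $\mathcal H(B)\subseteq\mathcal H(B')$. If $\ell=b$, the row $X_k$ depends only on users with $\dist(k,n)\le\tau$. By independence, $\E[X_k\mid\mathcal H]$ depends only on the histories of these users up to round $t-4\tau$. These users are within distance $4\tau$ of every antenna of $R(B')$, so \eqref{eq:invariant} holds here too.

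Since $S_0$ contains all antennas, \eqref{eq:invariant} shows that row $k$ of $X^0$ is a function of $\mathcal I_k(t)$. Hence $x(t)=X^0$ defines a local policy.

\emph{Step 3: The total loss.} Each row is rounded once, so rounding costs at most $K\Delta^2/Q=O(N/\tau^2)$ in total. At level $\ell$, we have $\sum_{B'}|B'|=N$ and $\sum_{B'}\kappa(B')\le\Delta|S_\ell|$. By the Cauchy--Schwarz inequality, the applications of Lemma \ref{lem:freeze} at this level lower the expected sum rate by at most
\[
\sigma_\ell\sum_{B'}\sqrt{|B'|\,\Delta\kappa(B')\ln(Q+1)}\le\sigma_\ell\Delta\sqrt{N|S_\ell|\ln(Q+1)}=O\big(N\delta2^{\ell/2}\sqrt{\ln\tau}\big).
\]
Summing over $\ell\le b$, and adding the errors from Lemma \ref{lem:static} and from rounding the channel, we obtain
\[
\frac{\E g_t}N=O\big(\tau^{-2}+\delta\sqrt{\tau\ln\tau}\big).
\]
The theorem follows by choosing $\tau\ge2$ to be a power of two of order $(\delta^2\ln(1/\delta))^{-1/5}$.

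\end{document}
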